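# The Privacy Budget of a Resource Allocation Network Is Its Laplace Width

Claude

*Autonomous unpublished manuscript*

## Abstract

In privacy-preserving distributed optimization, each agent may choose its own privacy level, and an operator must decide which combinations of levels the network can afford. Dobbe et al. propose a cap on the total noise variance. We determine the affordable combinations, network by network, for $M$ agents with scalar decisions, private convex costs and private capacity limits, coupled through a public compact convex set of prices. The governing quantity is the Laplace width $\omega$ of that set, with each coordinate scaled by the agent's sensitivity over its privacy level.

Every interactive protocol with independent private randomness and a purely differentially private transcript has worst-case expected dual suboptimality at least $\omega/64$. This holds when the privacy levels are at most one and the capacity ranges exceed the noise scales by a logarithmic factor. Conversely, we give a protocol that achieves $O(\omega\sqrt{\log 2M})$, whatever the capacities and the conditioning. For radial power grids, the width has a closed form up to constants. On some networks, every budget that adds up charges over the agents misjudges the attainable suboptimality by a factor $\Omega(\sqrt M/\log^{3/2}M)$.

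## I. Introduction

Energy and traffic networks can be coordinated through prices. An operator announces a price to each agent, the agents state how much they would supply, and the prices are adjusted. These responses reveal costs and capacities, so agents may insist on perturbing them. The operator then needs to know how much perturbation the network can absorb, and from whom.

Dobbe, Pu, Zhu, Ramchandran and Tomlin [1] study this question with a separate privacy level $\epsilon_i$ for each agent. They add Laplace noise to every response in a dual decomposition scheme. Their suboptimality bound depends on the noise only through the sum of the variances. They call the admissible sum a *privacy budget*, and propose to divide or auction it.

That budget comes from an upper bound for one algorithm, and the shape of the network does not enter it. Its derivation also assumes a strongly convex dual problem, an assumption that is not available once agents can reach their capacity limits. We ask what the budget is when capacity limits are allowed and the protocol may be chosen freely.

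### Related Work

Private distributed optimization has been studied for private constraints [2], for private objectives [3], [5], and through dual decomposition under joint privacy [4]. Lower bounds for locally private and federated convex optimization appear in [6], [7]. They concern a shared decision vector, and do not describe the effect of a given coupling between agents.

Bounds tailored to a given geometry are known for the release of linear queries [8]–[10]. Talwar, Thakurta and Zhang [11] bound the error of private risk minimization from above by the Gaussian width of the feasible set, with a trusted curator and approximate privacy. Kairouz, Oh and Viswanath [12] show that randomized response is optimal among interactive protocols when each party holds one bit. The comparison with random signs in our lower bound is in the spirit of their result. To our knowledge, nearly matching bounds for every coupling set were not known for convex costs under pure local privacy.

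Our protocol borrows several tools. Prices are set by following the perturbed leader [13], which we analyze by smoothing as in [14]. Breakpoints are located with the exponential mechanism [15], as for private quantiles [16]. The outer loop is a form of iterative refinement [17], with noise that decreases geometrically as in [3], [18].

### Contributions

We consider scalar agents and a public compact convex price set $W$. Let $b_i$ be the sensitivity of agent $i$ divided by $\epsilon_i$, and let $\xi_i$ be independent standard Laplace variables. We show that the optimal expected dual suboptimality $\mathcal S^\star$ satisfies

$$\frac{\omega}{64}\le \mathcal S^\star\le C\sqrt{\log 2M}\;\omega,\qquad \omega=\mathbb E\max_{w\in W}\sum_i b_i\xi_iw_i .$$

The lower bound requires $\epsilon_i\le1$ and capacity ranges at least logarithmically larger than $b_i$. It covers any number of rounds. The upper bound needs neither condition. It shows that hiding a whole response curve, however steep, costs little more than hiding one number per agent.

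The variance budget of [1] therefore has the right shape for a single bottleneck. For other networks, we show that it cannot in general be repaired by any additive rule.

## II. Preliminaries and Problem Statement

Logarithms are natural, and $C$ denotes an absolute constant that may change between statements. Products such as $b\xi$ are coordinatewise. We write $\operatorname{clip}(x,L)$ for the projection of $x$ onto $[-L,L]$.

Let $W\subset\mathbb R^M$ be a public compact convex set with support function $h_W(x)=\max_{w\in W}\langle x,w\rangle$. Its projection on coordinate $i$ is an interval $I_i$ of length $R_i>0$.

**Problem II.1 (Resource Allocation).**
$$\min_z\ \sum_{i=1}^M f_i(z_i)+h_W(-z)\qquad\text{s.t. } z_i\in\mathbb C_i .$$

The continuous, strongly convex cost $f_i$ and the nonempty closed interval $\mathbb C_i\subseteq[-G_i,G_i]$ are private. The bound $G_i$ is public. The term $h_W(-z)$ penalizes violations of the coupling constraints.

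Put $\phi_i(w)=\max_{z\in\mathbb C_i}\{wz-f_i(z)\}$. The maximizer $g_i(w)=\phi_i'(w)$ is the agent's *response curve*. It is continuous, nondecreasing and bounded by $G_i$ in absolute value.

**Problem II.2 (Dual Problem).**
$$\Phi_{\min}=\min_{w\in W}\Phi(w),\qquad \Phi(w)=\sum_{i=1}^M\phi_i(w_i).$$

As in [1], the suboptimality of an output $\hat w\in W$ is the dual gap $\Phi(\hat w)-\Phi_{\min}$.

### A. Local Differential Privacy

**Definition II.3 (Protocol).** At each step, either public coins are drawn, or one agent, determined by the history, posts a message. The message depends on the history, the agent's own data and its private coins. Private coins are independent across agents. The protocol stops almost surely, and its output is a function of the transcript.

Simultaneous messages can be posted one after another, so this includes parallel algorithms on any communication graph.

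**Definition II.4 (Customized Privacy).** Fix $\Theta_i,\epsilon_i>0$. Two inputs of agent $i$ are adjacent if their response curves differ by at most $\Theta_i$ on $I_i$. A protocol is private if, for every $i$ and all inputs of the other agents, passing to an adjacent input multiplies the probability of any set of transcripts by at most $e^{\epsilon_i}$.

Here $\Theta_i$ plays the role of the sensitivity in [1]. The definition in [1] is stated for the agent's own messages, while its privacy proof bounds the likelihood ratio of all messages. We require the latter. Correlated secret noise, which can change the attainable accuracy [19], is outside our model.

Let $\mathcal S^\star$ be the infimum, over private protocols, of the worst-case expected suboptimality.

### B. Laplace Width

Let $\xi$ have independent coordinates with density $\frac12e^{-|x|}$, and let $b_i=\Theta_i/\epsilon_i$.

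**Definition II.5 (Laplace Width).** For $s\in\mathbb R^M$, let $\omega(s)=\mathbb E\,h_W(s\xi)$. We write

$$\omega=\omega(b),\qquad \omega_1=\sum_ib_iR_i,\qquad \Lambda=\lceil 2\log(\omega_1/\omega)\rceil .$$

Jensen's inequality gives $\omega\ge b_iR_i/2$ for each $i$. Enclosing $W$ in $\prod_iI_i$ gives $\omega\le\omega_1/2$. Hence

$$2\le\Lambda\le\lceil2\log 2M\rceil,\qquad \Lambda e^{-\Lambda}\omega_1\le\omega. \tag{1}$$

Since $\mathbb E|\xi_i|=1$, a uniform sign vector $\varsigma$ also satisfies

$$\mathbb E\,h_W(s\varsigma)\le\omega(s). \tag{2}$$

## III. Main Results

### A. A Lower Bound for Every Network

**Theorem III.1 (Lower Bound).** Suppose that $\epsilon_i\le1$ and $G_i\ge\Lambda b_i$ for all $i$. Then $\mathcal S^\star\ge\omega/64$. This remains true if every agent is a fixed load, that is, if each $\mathbb C_i$ is a single private point.

The proof is in the Supplementary Material.

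For fixed loads $y_i$, the theorem is tight up to its constant. Each agent posts $y_i+b_i\xi_i$, and the operator minimizes $\langle y+b\xi,w\rangle$ over $W$. If $w^\star$ is optimal, the suboptimality is at most $\langle b\xi,w^\star-\hat w\rangle$, whose mean is at most $\omega$.

General response curves are harder. We know neither where a curve should be evaluated nor where it is steep. Moreover, a bias of order $b_i$ in every curve may cost $\omega_1$, which can be far larger than $\omega$.

### B. A Private Protocol That Nearly Attains the Bound

The protocol splits each curve around a public center $\lambda_i$. The part far from the center is published once per phase, with small *relative* error. The part near the center is bounded and is sampled without bias. Each phase improves the centers and halves the size of the near part.

**Algorithm 1.** Let $K\ge0$ be the least integer with $4^{K+1}\omega\ge\sum_iG_iR_i$. Set $\lambda=0$. For $k=K,K-1,\dots,0$, put

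$$\ell=\ell_k=10^6\,2^k,\quad L_i=\ell\Lambda b_i,\quad r_i=g_i-\lambda_i,\quad c_i=\operatorname{clip}(r_i,L_i),$$

and carry out three steps.

**Step 1: Publish the far part.** We drop the index $i$. For $j\ge0$, let

$$u_j=(21/20)^jL,\qquad n_j=\lceil2^je^\Lambda\rceil,\qquad \kappa_j=(u_{j+2}-u_{j+1})/2 .$$

For each $j$ with $u_j\le G+|\lambda|$, and for each sign, the agent does the following.

- It cuts $I$ into $n_j$ equal cells. To the cell $[x,x']$ it assigns the interval $[r(x),r(x')]$, extended to $-\infty$ for the first cell and to $+\infty$ for the last.
- It computes the distance $d$ from each interval to $\pm(u_{j+1}+u_{j+2})/2$.
- It posts one cell, drawn with probability proportional to $\exp(-2d\log n_j/\kappa_j)$.

Let $p_j^+$ be the right endpoint of the cell posted for the plus sign. Let $p_j^-$ be the left endpoint of the cell posted for the minus sign. Define the public convex function

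$$\psi(w)=\sum_j(u_{j+1}-u_j)\big[(w-p_j^+)_++(p_j^--w)_+\big],$$

and let $m$ be its right derivative. Below, $m(w)$ and $c(w)$ denote the vectors with entries $m_i(w_i)$ and $c_i(w_i)$.

**Step 2: Sample the near part.** Let $s_i=4L_i/\sqrt\Lambda$, $F(\theta)=\mathbb E\,h_W(\theta+s\xi)$ and $\theta^0=0$. Take $T\ge M\Lambda$ sufficiently large as a function of the public data. For $t=1,\dots,T$:

- Set the prices $w^t=\nabla F(\theta^{t-1})\in W$.
- Use public coins to call at most one agent, each with probability $\Lambda/T$.
- If agent $i$ is called and has answered fewer than $4\Lambda$ calls in this phase, it posts $a=c_i(w_i^t)$ plus Laplace noise of scale $L_i$, and $J^t=a\,e_i/\Lambda$. Otherwise $J^t=0$.
- Update $\theta^t=\theta^{t-1}-(\lambda+m(w^t))/T-J^t$.

**Step 3: Recenter.** Put

$$z^t=\lambda+m(w^t)+c(w^t),\qquad \bar z=\frac1T\sum_tz^t,\qquad \bar w=\frac1T\sum_tw^t .$$

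Agent $i$ posts $\bar z_i$ plus Laplace noise of scale $L_i/(4\Lambda)$. The posted values form the next $\lambda$.

The output is the vector $\bar w$ of the last phase. All of the operator's computations are public, so the operator need not be trusted.

### C. Privacy Analysis

**Theorem III.2 (Local Differential Privacy).** For all positive $\Theta_i$ and $\epsilon_i$, Algorithm 1 is private in the sense of Definition II.4.

The proof is in the Supplementary Material.

### D. Suboptimality

Define conjugates on the price intervals, $\phi_i^*(z)=\max_{w\in I_i}\{zw-\phi_i(w)\}$, and put

$$\gamma_i(w,z)=\phi_i(w)+\phi_i^*(z)-zw,\qquad P(z)=\sum_i\phi_i^*(z_i)+h_W(-z).$$

For $w\in W$ and any $z\in\mathbb R^M$,

$$0\le\sum_i\gamma_i(w_i,z_i)\le\Phi(w)+P(z). \tag{3}$$

The next two lemmas concern one phase, conditionally on the earlier phases. Their proofs are in the Supplementary Material.

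**Lemma III.3 (Relative Approximation).** Step 1 determines a convex function $\tilde\phi_i$ on $I_i$ that has $\lambda_i+m_i(w)+c_i(w)$ as a subgradient at each $w$. There is a random $\eta_i\ge0$ with $\mathbb E\eta_i\le L_iR_ie^{-\Lambda}$ such that, for all $w\in I_i$ and $z\in\mathbb R$,

$$-\eta_i\le\phi_i(w)-\tilde\phi_i(w)\le\tfrac14\gamma_i(w,z)+\tfrac14R_i\big(|z-\lambda_i|-L_i/2\big)_++\eta_i .$$

**Lemma III.4 (Sampling Error).** For $T$ sufficiently large as a function of the public data,

$$\mathbb E\Big[\frac1T\sum_t\langle z^t,w^t\rangle+h_W(-\bar z)\Big]\le18\,\ell\sqrt\Lambda\,\omega .$$

**Theorem III.5 (Suboptimality).** For every instance of Problem II.1, the output of Algorithm 1 satisfies

$$\mathbb E\,\Phi(\hat w)-\Phi_{\min}\le C\sqrt\Lambda\,\omega .$$

*Proof.* Let $\bar w^{(k)}$ and $\bar z^{(k)}$ be the averages of phase $k$, and set $\bar z^{(K+1)}=0$. Define

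$$X_k=\mathbb E\,\Phi(\bar w^{(k)})-\Phi_{\min},\qquad Y_k=\mathbb E\,P(\bar z^{(k)})+\Phi_{\min}.$$

Both are nonnegative, the second by (3). Also $Y_{K+1}=\Phi_{\min}-\sum_i\min_{I_i}\phi_i\le\sum_iG_iR_i$.

Fix phase $k$ and write $z=\bar z^{(k+1)}$. Define $\tilde\Phi$ and $\tilde P$ as $\Phi$ and $P$, with $\tilde\phi_i$ in place of $\phi_i$. Since $z_i^t$ is a subgradient of $\tilde\phi_i$ at $w_i^t$, we have $z_i^tw_i^t=\tilde\phi_i(w_i^t)+\tilde\phi_i^*(z_i^t)$. Convexity and Lemma III.4 then give

$$\mathbb E\big[\tilde\Phi(\bar w)+\tilde P(\bar z)\big]\le18\,\ell_k\sqrt\Lambda\,\omega. \tag{4}$$

The left inequality of Lemma III.3 gives $P(\bar z)\le\tilde P(\bar z)+\sum_i\eta_i$. The right inequality and (3) give

$$\Phi(\bar w)\le\tilde\Phi(\bar w)+\tfrac14\big(\Phi(\bar w)+P(z)\big)+\tfrac14\sum_iR_i\big(|z_i-\lambda_i|-L_i/2\big)_++\sum_i\eta_i .$$

In the first phase, $\lambda_i=z_i$. In later phases, $\lambda_i-z_i$ is Laplace with scale $L_i/(2\Lambda)$, because the previous phase used $2L_i$. In both cases

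$$\mathbb E\big(|z_i-\lambda_i|-L_i/2\big)_+\le L_ie^{-\Lambda}.$$

By (1), $\sum_iL_iR_ie^{-\Lambda}\le\ell_k\omega$. Combining these bounds with (4),

$$X_k+Y_k\le21\,\ell_k\sqrt\Lambda\,\omega+\tfrac14(X_k+Y_{k+1}).$$

Each $X_k$ is finite, so the term $X_k/4$ can be moved to the left. Iterating from $k=0$ yields

$$\tfrac34X_0\le21\sqrt\Lambda\,\omega\sum_{k=0}^K4^{-k}\ell_k+4^{-K-1}Y_{K+1}\le42\,\ell_0\sqrt\Lambda\,\omega+\omega .\qquad\blacksquare$$

Under the hypotheses of Theorem III.1, we thus have $\omega/64\le\mathcal S^\star\le C\sqrt\Lambda\,\omega$. The gap is at most of order $\sqrt{\log2M}$, and it is a constant whenever $\omega$ is comparable to $\omega_1$.

## IV. Application: Distributed Optimal Power Flow

Consider the lossless radial feeder of [1], with one agent at each bus other than the substation. Let $\mathcal D_e$ be the set of agents downstream of line $e$. We treat the upper flow limits as public and enforce them by a penalty $\pi_e\ge0$ per unit of overload. Every agent is assumed to lie behind some line with $\pi_e>0$.

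Measure the injections $z_i$ from the reference dispatch that loads every line exactly to its limit. The total penalty is then

$$h_W(-z)=\sum_e\pi_e\Big(-\sum_{i\in\mathcal D_e}z_i\Big)_+,\qquad W=\Big\{w:\ w_i=\sum_{e:\,i\in\mathcal D_e}\nu_e,\ \ 0\le\nu_e\le\pi_e\Big\}.$$

**Corollary IV.1 (Budget of a Feeder).** Under the hypotheses of Theorem III.1,

$$\frac BC\le\mathcal S^\star\le C\sqrt{\log2M}\;B,\qquad B=\sum_e\pi_e\Big(\sum_{i\in\mathcal D_e}b_i^2\Big)^{1/2}.$$

*Proof.* By symmetry, $\omega=\frac12\sum_e\pi_e\,\mathbb E\big|\sum_{i\in\mathcal D_e}b_i\xi_i\big|$. Each expectation is comparable to $(\sum_{i\in\mathcal D_e}b_i^2)^{1/2}$. The upper estimate follows from the variance, and the lower one from (2) and Khintchine's inequality. Now apply Theorems III.1 and III.5. ∎

Suppose that the only monitored line is one that feeds all agents. Then a cap on $B$ is a cap on $\sum_ib_i^2$, as proposed in [1]. If instead each agent has its own line to the substation, then $\Lambda=2$ and $\mathcal S^\star$ is of order $\sum_i\pi_ib_i$. In general, variances add behind a line, and standard deviations add across lines.

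## V. Can the Budget Be Sold as One Good?

The sharing and pricing schemes of [1] treat the budget as one divisible good. Such a scheme accepts a profile of privacy levels when the agents' individual charges sum to at most a fixed total. The next result shows that no choice of charges describes all networks.

**Corollary V.1 (No Additive Budget).** Arrange $M=n^2\ge4$ agents in an $n\times n$ array. Let

$$h_W(x)=\sum_{a=1}^n\max_{1\le a'\le n}|x_{aa'}|,$$

so that each row is charged for its largest deviation. Let $\Theta_i=1/n$ and $G_i=\lceil2\log2M\rceil$. For any real-valued functions $q_i$ and any $\Sigma$, the rule $\sum_iq_i(\epsilon_i)\le\Sigma$ does at least one of the following:

1. It rejects a profile in $(0,1]^M$ with $\mathcal S^\star\le C\log^{3/2}M$.
2. It accepts a profile in $(0,1]^M$ with $\mathcal S^\star\ge\sqrt M/64$.

*Proof.* A *row profile* has $\epsilon_i=1/n$ on one row and $\epsilon_i=1$ elsewhere. Column profiles are defined in the same way. Thus $b_i=1$ on the chosen row or column, and $b_i=1/n$ elsewhere.

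The expected maximum of $n$ copies of $|\xi_i|$ is the harmonic number $H_n$. A row profile therefore has $\omega\le2H_n$, and Theorem III.5 gives $\mathcal S^\star\le C\log^{3/2}M$. A column profile has $\omega\ge n$, and Theorem III.1 gives $\mathcal S^\star\ge n/64$.

The charges of the $n$ row profiles have the same sum as those of the $n$ column profiles. If all row profiles are accepted, so is some column profile. ∎

The exponent $1/2$ cannot be increased. The function $\omega(\cdot)$ is a norm that is invariant under sign changes, so the John ellipsoid of its unit ball is aligned with the axes. By John's theorem, some weighted variance $\sum_ia_ib_i^2$ therefore determines $\omega$ within a factor $\sqrt M$ on every network. An operator who needs more accuracy can allocate over the convex set $\{b:\omega(b)\le\text{const}\}$ itself.

## VI. Conclusions and Future Work

For scalar agents, and under the hypotheses of Theorem III.1, the Laplace width determines the best trade-off between customized privacy and dual suboptimality on every network, within $O(\sqrt{\log2M})$. This limits any improvement of the algorithm in [1] and identifies the quantity that its budget should measure.

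Several questions remain. We do not know whether the factor $\sqrt\Lambda$ is necessary. Our upper bound does not cover vector-valued agents with nonseparable costs, and we have not treated approximate privacy. Algorithm 1 is sequential and has large constants, and we make no claim about its running time.

## Supplementary Material

### A. Proof of Theorem III.1

Fix a private protocol. Let $\beta=1/20$ and $\mu=2/3$. Give agent $i$ the fixed load

$$y_i=\beta b_i\operatorname{clip}(\xi_i,20\Lambda)\in[-G_i,G_i].$$

Then $\Phi(w)=\langle y,w\rangle$ up to a constant. Let $\hat\xi$ be the conditional mean of $\xi$ given the transcript.

*Claim 1: $|\hat\xi_i|\le\mu$ almost surely.*

For a set $E$ of transcripts, let $\mathcal L(x)=\Pr[E\mid\xi_i=x]$. Two loads at distance $\Delta$ are joined by $\lceil\Delta/\Theta_i\rceil$ adjacent steps. Since $\epsilon_i\le1$, privacy gives

$$\mathcal L(x)\le e^{1+\beta|x-x'|}\mathcal L(x').$$

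Put $H=\inf_{x<\mu}\mathcal L(x)e^{\beta(\mu-x)}$. Then $\mathcal L(x)\le eHe^{\beta(x-\mu)}$ for $x>\mu$, and $\mathcal L(x)\ge He^{-\beta(\mu-x)}$ for $x<\mu$. Using $e^{-v}\ge1-v$ in the second line,

$$\mathbb E\big[(\xi_i-\mu)_+\mathcal L(\xi_i)\big]\le H\,\frac{e^{1-\mu}}{2(1-\beta)^2}\le0.78H,$$

$$\mathbb E\big[(\mu-\xi_i)_+\mathcal L(\xi_i)\big]\ge H\Big(\mu+\tfrac12e^{-\mu}-\beta(\mu^2+2)\Big)\ge0.80H .$$

Thus $\mathbb E[(\xi_i-\mu)\mathbf 1_E]\le0$ for every $E$, which gives $\hat\xi_i\le\mu$. The other inequality is symmetric.

*Claim 2: $\mathbb E\,h_W(-b\hat\xi)\le\mu\omega$.*

Let $\hat\xi^t$ be the conditional mean of $\xi$ after $t$ steps. It is a martingale that starts at zero, and it is bounded by Claim 1.

Let $V_i$ consist of $\xi_i$ and the private coins of agent $i$. Given the history, a message is a function of the speaker's $V_i$ alone. By induction, the $V_i$ are independent given the history, and each message changes only the speaker's conditional law. Hence at most one coordinate of $\hat\xi^t$ changes in a step, and its index is known beforehand.

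It follows that $\prod_{i\in S}\hat\xi_i^t$ is a bounded martingale for each nonempty set $S$. Therefore $\mathbb E\prod_{i\in S}\hat\xi_i=0$.

Given the transcript, draw independent signs $\varsigma_i$ with means $-\hat\xi_i/\mu$. Every nonempty product of these signs has unconditional mean zero, so $\varsigma$ is uniform on $\{\pm1\}^M$. Jensen's inequality and (2) give

$$\mathbb E\,h_W(-b\hat\xi)\le\mu\,\mathbb E\,h_W(b\varsigma)\le\mu\omega .$$

*Conclusion.* Let $w^\xi$ minimize $\langle b\xi,w\rangle$ over $W$. Then

$$\Phi(\hat w)-\Phi_{\min}\ge\langle y,\hat w-w^\xi\rangle\ge\beta\langle b\xi,\hat w-w^\xi\rangle-\beta\sum_ib_iR_i\big(|\xi_i|-20\Lambda\big)_+ .$$

We have $\mathbb E\langle b\xi,w^\xi\rangle=-\omega$. By Claim 2,

$$\mathbb E\langle b\xi,\hat w\rangle=\mathbb E\langle b\hat\xi,\hat w\rangle\ge-\mu\omega .$$

By (1), the last sum has mean $\omega_1e^{-20\Lambda}\le\omega/100$. The expected suboptimality is therefore at least $\frac1{20}\big(\frac13-\frac1{100}\big)\omega>\omega/64$. ∎

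### B. Proof of Theorem III.2

Fix an agent and two adjacent inputs, and drop the index. Given the public history, the other agents' messages have the same law under both inputs. The distances $d$ in Step 1, the values $c(w^t)$ in Step 2 and the average $\bar z$ in Step 3 each change by at most $\Theta$.

One draw in Step 1 has privacy loss at most $4\Theta\log n_j/\kappa_j$. We have

$$\log n_j\le2\Lambda(j+1),\qquad \kappa_j\ge u_j/40,\qquad \sum_{j\ge0}(j+1)(20/21)^j=441 .$$

Counting both signs, Step 1 costs at most $640\cdot441\,\Lambda\Theta/L$. Step 2 posts at most $4\Lambda$ values and costs at most $4\Lambda\Theta/L$. Step 3 costs at most the same amount.

Since $\Lambda\Theta/L=\epsilon/\ell_k$, phase $k$ costs less than $3\cdot10^5\epsilon/\ell_k$ along every transcript. The sum over $k\ge0$ is less than $\epsilon$. ∎

### C. Proofs of Lemmas

*Proof of Lemma III.3.* Drop the index $i$. Let

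$$p(u)=\min I+\operatorname{length}\{x\in I:r(x)<u\}$$

be the price at which $r$ crosses the level $u$. For $w\in I$, define

$$A^+(u)=(w-p(u))_+,\qquad A^-(u)=(p(-u)-w)_+,\qquad A=A^++A^- .$$

Both $A^+$ and $A^-$ are nonincreasing in $u$ and take values in $[0,R]$.

The point $p(v)$ minimizes $\phi(x)-(\lambda+v)x$ on $I$. Integrating $r-v$ from $p(v)$ to $w$ by levels gives

$$\gamma(w,\lambda+v)=\int_v^\infty A^+(u)\,du+\int_{-v}^\infty A^-(u)\,du. \tag{5}$$

Taking $v=z-\lambda$, we obtain

$$\int_{L/2}^\infty A\le\gamma(w,z)+R\big(|z-\lambda|-L/2\big)_+. \tag{6}$$

Taking $v=0$ shows that $\phi(w)=\lambda w+\int_0^\infty A$, up to a constant. As a function of $w$, the part $\int_0^LA$ is convex with derivative $c(w)$. Therefore

$$\tilde\phi(w)=\phi(w)-\int_L^\infty A+\psi(w)$$

is convex and has the required subgradients.

Say that a draw at level $j$ *fails* if the posted cell has $d\ge\kappa_j$. Some cell has $d=0$, so a draw fails with probability at most $n_j\cdot n_j^{-2}=1/n_j$. For a draw that does not fail, monotonicity of $r$ gives, according to its sign,

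$$p(u_{j+1})\le p_j^+\le p(u_{j+2})+R/n_j,$$

$$p(-u_{j+2})-R/n_j\le p_j^-\le p(-u_{j+1}).$$

Let $N_j\in\{0,1,2\}$ count the failures at level $j$, and set

$$\eta=R\sum_j(u_{j+1}-u_j)(2/n_j+N_j).$$

Then

$$\mathbb E\eta\le\tfrac15LRe^{-\Lambda}\sum_{j\ge0}(21/40)^j\le LRe^{-\Lambda}.$$

The function $A$ vanishes at the levels omitted in Step 1. Hence, summing over all $j\ge0$,

$$\sum_j(u_{j+1}-u_j)A(u_{j+2})-\eta\le\psi(w)\le\sum_j(u_{j+1}-u_j)A(u_{j+1})+\eta .$$

Since $A$ is nonincreasing, this implies

$$(20/21)^2\int_{u_2}^\infty A-\eta\le\psi(w)\le\int_L^\infty A+\eta .$$

The right inequality says that $\phi-\tilde\phi\ge-\eta$. For the other direction, note that $1-(20/21)^2<1/4$ and

$$\int_L^{u_2}A\le0.1025\,L\,A(L)\le\tfrac14\int_{L/2}^LA .$$

Thus $\phi-\tilde\phi\le\frac14\int_{L/2}^\infty A+\eta$, and (6) completes the proof. ∎

*Proof of Lemma III.4.* We also condition on Step 1.

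**Properties of $F$.** Let $\varrho$ be the density of $s\xi$, so that $F=h_W*\varrho$. We have $F(0)=\omega(s)$, and $F\ge h_W$ by Jensen's inequality.

The gradient of $h_W$ exists almost everywhere and lies in $W$, so $\nabla F\in W$. Since $\nabla\varrho$ is integrable, $F$ has a continuous and bounded Hessian. Differentiating $\varrho$ and using (2),

$$\sum_is_i^2\,\partial_i^2F(\theta)=\mathbb E\big\langle s\operatorname{sign}(\xi),\nabla h_W(\theta+s\xi)\big\rangle\le\omega(s). \tag{7}$$

The distributional derivative $\partial_i^2h_W$ is a nonnegative measure, and $\varrho(x+\tau e_i)\le e^{|\tau|/s_i}\varrho(x)$. Therefore

$$\partial_i^2F(\theta+\tau e_i)\le e^{|\tau|/s_i}\,\partial_i^2F(\theta).$$

Put $\Upsilon(x)=e^x-1-x$. Integrating twice gives

$$F(\theta+\tau e_i)-F(\theta)-\tau\,\partial_iF(\theta)\le\Upsilon(|\tau|/s_i)\,s_i^2\,\partial_i^2F(\theta). \tag{8}$$

**One step.** When $J^t=\tau e_i$, we have $|\tau|/s_i\le(1+|\zeta|)/(4\sqrt\Lambda)$, where $\zeta$ is a fresh standard Laplace variable. The power series of $\Upsilon$ shows that $\Upsilon(x/\sqrt\Lambda)\le\Upsilon(x)/\Lambda$ for $x\ge0$. Also,

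$$\mathbb E\,\Upsilon\big((1+|\zeta|)/4\big)=\tfrac43e^{1/4}-\tfrac32<1 .$$

Each agent is called with probability $\Lambda/T$. By (7) and (8), for either sign and any $x$ determined before step $t$,

$$\mathbb E\big[F(x\pm J^t)-F(x)\mp\langle\nabla F(x),J^t\rangle\big]\le\omega(s)/T. \tag{9}$$

Now consider a process $x^t=x^{t-1}+d^t\pm J^t$ with $x^0=0$, where $d^t$ is determined before step $t$ and $\|d^t\|=O(1/T)$. The Hessian of $F$ is bounded and $\mathbb E\|J^t\|=O(1/T)$. The drift $d^t$ therefore adds only $O(1/T^2)$ to the expected second-order term of each step. Summing (9),

$$\mathbb E\,h_W(x^T)\le2\omega(s)+\sum_t\mathbb E\big\langle\nabla F(x^{t-1}),x^t-x^{t-1}\big\rangle+O(1/T). \tag{10}$$

In both uses below, the implied constant depends only on public data, because $|c_i|\le L_i$.

**Two applications.** Let $\chi_i^t$ indicate that agent $i$ has answered fewer than $4\Lambda$ calls before step $t$. Put

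$$v^t=\lambda+m(w^t)+\chi^tc(w^t),\qquad Q^t=\sum_{t'\le t}\Big(J^{t'}-\frac{\chi^{t'}c(w^{t'})}{T}\Big).$$

The increments of $\theta^t$ have conditional mean $-v^t/T$, and those of $Q^t$ have conditional mean zero. Moreover, $\theta^T+Q^T=-\frac1T\sum_tv^t$. Apply (10) to both processes and use the subadditivity of $h_W$:

$$\mathbb E\max_{w\in W}\frac1T\sum_t\langle v^t,w^t-w\rangle\le4\omega(s)+O(1/T)=16\,\ell\sqrt\Lambda\,\omega+O(1/T).$$

**Removing the cap on calls.** An agent is called at least $4\Lambda$ times with probability at most

$$\frac{\Lambda^{4\Lambda}}{(4\Lambda)!}\le(e/4)^{4\Lambda}\le e^{-\Lambda}.$$

Replacing $v^t$ by $z^t$ therefore increases the expected maximum by at most $\sum_iL_iR_ie^{-\Lambda}\le\ell\omega$. Choosing $T$ so that the term $O(1/T)$ is at most $\ell\omega$ proves the lemma. ∎
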